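# The existence of telltales for terminal-free E-pattern languages is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over a binary alphabet, the terminal-free E-pattern languages cannot be learned from positive data, because Reidenbach's pattern $x_1x_1x_2x_2x_3x_3$ generates a language without a telltale. We ask which patterns share this defect, and how long the telltales of the other patterns have to be. Our main result is that the existence of a telltale is decidable and NEXP-complete. Words of doubly exponential length always suffice for a telltale if there is one, and they are sometimes necessary. We also characterise the non-cross patterns that have a telltale. Finally, we show that, under any bound on the frequency of variables, only finitely many of the languages have one.

*Key words:* pattern languages, inductive inference, telltales, Presburger arithmetic

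## 1 Introduction

A pattern is a string of variables and terminal symbols. Its *E-pattern language* consists of the words obtained by replacing each variable, at all of its occurrences, by one and the same possibly empty word. This paper deals with *terminal-free* patterns and the alphabet $\{\mathtt a,\mathtt b\}$. For example,
$$\alpha_{\mathtt{ab}}=x_1x_1x_2x_2x_3x_3$$
generates the products of three squares, so its language contains $\mathtt{aabbabab}$ but not $\mathtt{abba}$. Pattern languages are due to Angluin [1], and the variant with empty substitutions is due to Shinohara [15].

In Gold's model [5], a learner reads an enumeration of a language and has to converge to a description of it. Angluin [2] has shown that this requires every language $L$ of the class under consideration to have a *telltale*: a finite subset that is contained in no proper sublanguage of $L$ from the class. Reidenbach [13] has proven that the language of $\alpha_{\mathtt{ab}}$ has none. Each of its finite subsets is covered by a *passe-partout*, i.e. by a pattern with a strictly smaller language. Hence the terminal-free E-pattern languages over two letters are not learnable. For every other alphabet size they are learnable [10,14], and for three or more letters the construction in [14] gives every pattern an explicit telltale of polynomial length.

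The work closest to ours is [14], which also characterises when a *given* finite set is a telltale. That criterion does not say whether such a set exists, and it does not bound the search for one. Later research has produced further negative examples. Gao [3] has shown that the passe-partouts for $\alpha_{\mathtt{ab}}$ need at most four occurrences of each variable. Mousawi and Zilles [11] have found a language without a telltale among the binary equal-length relational pattern languages, and they suggest characterising the patterns with telltales in that model. For ordinary terminal-free patterns, the following question does not seem to have been examined:

> *Can we tell from a pattern whether it behaves like $\alpha_{\mathtt{ab}}$? And if it does not, how long must the words be that rule out all passe-partouts?*

The simple shape of $\alpha_{\mathtt{ab}}$ suggests a syntactic answer, especially as membership, inclusion and equivalence for terminal-free patterns are all in NP. In Section 3 we show that the problem is in fact NEXP-complete. Thus, without any complexity-theoretic assumption, it lies neither in NP nor in coNP. We also show that the worst-case length of a shortest telltale is doubly exponential. So the loss of the third letter does more than destroy some telltales: it can make the remaining ones enormous.

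In Section 4 we examine two families that contain $\alpha_{\mathtt{ab}}$. For non-cross patterns there is an efficient arithmetic criterion. Among the patterns of bounded variable frequency, the behaviour of $\alpha_{\mathtt{ab}}$ turns out to be the rule, with only finitely many exceptional languages.

## 2 Preliminaries

We largely use the notation of [13]. Let $\mathbb N=\{0,1,2,\dots\}$ and $\Sigma=\{\mathtt a,\mathtt b\}$, and let $X$ be an infinite set of variables. The empty word is $e$, the length of a word $w$ is $|w|$, and $|w|_c$ counts the occurrences of a symbol $c$ in $w$. A *run* of $w$ is a maximal non-empty factor consisting of copies of one letter. For a vector $t$ over $\mathbb N$, $|t|$ is the sum of its entries.

From now on, a *pattern* is a word $\alpha\in X^+$, and $\mathrm{var}(\alpha)$ is its set of variables. A *substitution* is a morphism $\sigma:X^*\to\Sigma^*$, and $L(\alpha)$ is the set of all words $\sigma(\alpha)$. A pattern is *succinct* if no shorter pattern has the same language.

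**Fact 1 (Jiang, Salomaa, Salomaa, Yu [9])** *$L(\beta)\subseteq L(\alpha)$ iff $\phi(\alpha)=\beta$ for some morphism $\phi:X^*\to X^*$. In particular, inclusion is decidable.*

A finite set $T\subseteq L$ is a *telltale for $L$ in respect of* a class $\mathcal L$ if no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$. Unless stated otherwise, $\mathcal L$ is the class of all terminal-free E-pattern languages over $\Sigma$. Admitting terminal symbols in the competing patterns would not affect our results on telltales, since adding $e$ to $T$ excludes all such patterns.

We need Gold's model only through the following instance of Angluin's criterion for indexed families with decidable inclusion.

**Fact 2 (Angluin [2])** *The class of languages of a recursively enumerable set of patterns is learnable from positive data iff each of its members has a telltale in respect of this class.*

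An *existential formula* $\Phi(r)$ has the form $\exists\mu\,F(r,\mu)$. Here $r$ and $\mu$ are vectors over $\mathbb N$, and $F$ is a Boolean combination of linear equations and inequalities with integer coefficients. "Exponential" always means $2^{n^{O(1)}}$, and completeness refers to polynomial-time many-one reductions.

**Fact 3 (Grädel [6], Haase [7])** *It is NEXP-complete to decide whether a given existential formula $\Phi(r)$ is false for some $r$.*

**Fact 4 (Haase, Krishna, Madnani, Mishra, Zetzsche [8, Corollary 3.2])** *An existential formula can be converted in exponential time into an equivalent quantifier-free formula, in which congruences with constant moduli are allowed.*

**Fact 5 (von zur Gathen, Sieveking [4])** *If a system of linear equations with integer coefficients has a solution in $\mathbb N^h$, then it has one with entries at most $(h+1)\Delta$, where $\Delta\ge1$ bounds the absolute values of the subdeterminants of the augmented matrix. Consequently, a satisfiable quantifier-free formula has a solution of polynomial bit length.*

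We finally need two lemmas on patterns. Both derive from [14], and we include proofs for completeness.

**Lemma 6** *A pattern $\alpha$ is succinct iff every morphism $\phi$ with $\phi(\alpha)=\alpha$ is the identity on $\mathrm{var}(\alpha)$. If $\alpha$ is not succinct, then some variable can be deleted without changing the language. If $yy$ is a factor of $\alpha$ for every $y\in\mathrm{var}(\alpha)$, then $\alpha$ is succinct.*

PROOF. A morphism that fixes $\alpha$ and erases no variable is the identity. If a morphism fixes $\alpha$ and erases $y$, then deleting $y$ preserves the language, by Fact 1. Conversely, let $\beta$ be shorter than $\alpha$ and have the same language. Composing morphisms from $\alpha$ to $\beta$ and back, we fix $\alpha$ and erase a variable. This proves the first two statements.

For the third, suppose that $\phi$ fixes $\alpha$ and is not the identity. Let $E\neq\emptyset$ be the set of variables of $\alpha$ erased by some power of $\phi$, and replace $\phi$ by a power that erases all of $E$. For $y\notin E$, the image $\phi(y)$ contains a variable outside $E$. Deleting $E$ from both sides of $\phi(\alpha)=\alpha$ therefore shows that $\phi(y)=\beta_y\,y\,\beta'_y$ with $\beta_y,\beta'_y\in E^*$. Since $yy$ is a factor of $\phi(\alpha)$, we have $\beta'_y\beta_y=e$. So $\phi(\alpha)$ contains no variable from $E$, a contradiction. □

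**Definition 7 (Witness)** *Let $x\in\mathrm{var}(\alpha)$. A letter is* private to $x$ *under $\sigma$ if it occurs exactly once in $\sigma(x)$ and in no $\sigma(y)$ with $y\in\mathrm{var}(\alpha)\setminus\{x\}$. A word $w\in L(\alpha)$ is a* witness for $x$ *if, under every $\sigma$ with $\sigma(\alpha)=w$, some letter is private to $x$.*

**Lemma 8 (Reidenbach [14])** *Let $\alpha$ be succinct. A finite set $T\subseteq L(\alpha)$ is a telltale for $L(\alpha)$ iff it contains a witness for every variable of $\alpha$.*

PROOF. Let $T$ contain these witnesses, and let $T\subseteq L(\beta)\subseteq L(\alpha)$, say $\beta=\phi(\alpha)$. If $\tau(\beta)$ is a witness for $x$, then some letter is private to $x$ under $\tau\circ\phi$. The variable $x'$ of $\phi(x)$ that produces this letter occurs once in $\phi(x)$ and in no other $\phi(y)$. Mapping each $x'$ to $x$ and erasing all other variables turns $\beta$ into $\alpha$. Thus $L(\beta)=L(\alpha)$.

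Now let $T$ contain no witness for $x$. Then $T\subseteq\{\sigma_1(\alpha),\dots,\sigma_n(\alpha)\}$ for substitutions under which $x$ has no private letter. We may assume that one of them maps every variable to $\mathtt{aa}$. Let $\bar\sigma_i$ map $\mathtt a$ to $x_{2i-1}$ and $\mathtt b$ to $x_{2i}$, and put
$$\phi(y):=\bar\sigma_1(\sigma_1(y))\cdots\bar\sigma_n(\sigma_n(y)),\qquad\beta:=\phi(\alpha).$$
Then $T\subseteq L(\beta)\subseteq L(\alpha)$. If $\psi(\beta)=\alpha$ for a morphism $\psi$, then $\psi\circ\phi$ is the identity by Lemma 6. So some variable occurs once in $\phi(x)$ and in no other $\phi(y)$. It corresponds to a letter that is private to $x$ under some $\sigma_i$, a contradiction. Hence $L(\beta)\subsetneq L(\alpha)$. □

## 3 The Main Result

We first explain what the existence of a telltale means for a single language. The languages without one are precisely those that can spoil a learnable class.

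**Proposition 9** *$L(\alpha)$ has no telltale iff there is a recursively enumerable set of patterns whose class of languages $\mathcal L$ is learnable, while $\mathcal L\cup\{L(\alpha)\}$ is not.*

PROOF. We use Fact 2. Suppose that $L(\alpha)$ has a telltale and $\mathcal L$ is learnable. To a telltale of $L\in\mathcal L$ in respect of $\mathcal L$, add a word of $L\setminus L(\alpha)$ if there is one. This gives a telltale in respect of the enlarged class, which is therefore learnable.

Suppose that $L(\alpha)$ has no telltale. For each $n$, exhaustive search finds a pattern $\beta_n$ such that $L(\beta_n)\subsetneq L(\alpha)$ and $L(\beta_n)$ contains all words of $L(\alpha)$ up to length $n$. Let $\mathcal L$ consist of these languages. Each $L(\beta_n)$ includes $L(\beta_k)$ for only finitely many $k$, so it has a telltale in respect of $\mathcal L$. However, $L(\alpha)$ has none in respect of the enlarged class. □

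The following theorem answers our question.

**Theorem 10** *For terminal-free patterns $\alpha$ and $|\Sigma|=2$, the following hold.*

1. *It is NEXP-complete to decide whether $L(\alpha)$ has a telltale.*
2. *There is a polynomial $\pi$ such that, if $L(\alpha)$ has a telltale, then it has one whose words have length at most $2^{2^{\pi(|\alpha|)}}$.*
3. *There are a constant $\varepsilon>0$ and arbitrarily long succinct patterns $\alpha$ such that $L(\alpha)$ has a telltale, and each of its telltales contains a word of length at least $2^{2^{|\alpha|^\varepsilon}}$.*

The idea behind the proof is as follows. Once $\mathtt a$ is private to $x$, all other variables are mapped to powers of $\mathtt b$, so they behave like numbers. A witness is then a choice of numbers that no other distribution of the letters $\mathtt a$ can reproduce. This is an $\exists^*\forall^*$ statement of linear arithmetic, which gives the upper bounds. The main work is to show that a single terminal-free pattern can express an arbitrary statement of this kind.

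### 3.1 Proof of the upper bounds

**Lemma 11** *The existence of a telltale is in NEXP, and statement 2 of Theorem 10 holds.*

PROOF. By Fact 1, an equivalent succinct pattern can be found in exponential time, so let $\alpha$ be succinct. By Lemma 8, it suffices to consider witnesses for a single variable $x$. Let $m=|\alpha|_x$. Up to exchanging the two letters, every witness for $x$ has the form
$$w(t)=\mathtt b^{t_0}\,\mathtt a\,\mathtt b^{t_1}\cdots\mathtt a\,\mathtt b^{t_m},\qquad t\in\mathbb N^{m+1}.$$
The words with $|t|=m$ have length $2m$, and all of them can be tested in exponential time. If $|t|\ne m$, then $\mathtt b$ cannot be private to $x$.

Call $\nu:\mathrm{var}(\alpha)\to\mathbb N$ a *distribution* if $\sum_y\nu(y)|\alpha|_y=m$. There are at most $(|\alpha|+1)^{|\alpha|}$ distributions. Let $\nu_x$ be the one with $\nu_x(x)=1$. A substitution with $|\sigma(y)|_{\mathtt a}=\nu(y)$ for all $y$ has the form
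$$\sigma(y)=\mathtt b^{\mu_{y,0}}\,\mathtt a\,\mathtt b^{\mu_{y,1}}\cdots\mathtt a\,\mathtt b^{\mu_{y,\nu(y)}}.$$
The condition $\sigma(\alpha)=w(t)$ equates each $t_j$ with a linear form in these at most $2|\alpha|$ exponents, with coefficients at most $|\alpha|$. Hence an existential formula $\Phi_\nu(t)$ of polynomial size says that some such $\sigma$ generates $w(t)$. The remaining witnesses are described by
$$|t|\ne m\ \wedge\ \Phi_{\nu_x}(t)\ \wedge\bigwedge_{\nu\ne\nu_x}\neg\Phi_\nu(t).$$
Applying Fact 4 to each $\Phi_\nu$ separately, we obtain an equivalent quantifier-free formula in exponential time. If it is satisfiable, then by Fact 5 it has a solution $t$ of exponential bit length. This solution can be guessed and checked in exponential time, and $|w(t)|$ is at most doubly exponential. □

### 3.2 Proof of the lower bounds

A terminal-free pattern provides neither subtraction nor constants. So we first remove both from the formulas.

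**Definition 12 (Choice system)** *A* choice system *with inputs $t=(t_1,\dots,t_d)$ and unknowns $\lambda=(\lambda_1,\dots,\lambda_h)$ is a list of constraints*
$$f_i(t)\in\{g_i(\lambda),\,g'_i(\lambda)\},\qquad 1\le i\le n,$$
*where $d,h,n\ge1$ and $f_i,g_i,g'_i$ are homogeneous linear forms. All their coefficients are positive integers, written in unary. An input $t\in\mathbb N^d$ is* solvable *if some $\lambda\in\mathbb N^h$ satisfies all constraints.*

**Lemma 13** *From an existential formula $\Phi(r)$ one can compute in polynomial time a choice system with inputs $t=(r,r')$ such that, for every $r$, $\Phi(r)$ is false iff $(r,r')$ is unsolvable for some $r'$.*

PROOF. *Step 1: equations only.* We absorb negations into the atoms and turn inequalities into equations by means of additional unknowns. We express binary coefficients and constants through chains of equations $\mu_{j+1}=2\mu_j$. So we may assume that $\Phi(r)=\exists\mu\,F(r,\mu)$, where $F$ is built by $\wedge$ and $\vee$ from linear equations written in unary.

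If $F(r,\mu)$ holds, apply Fact 5 to the system of those atoms that are true. Every solution of this system satisfies $F$, and only the last column of its augmented matrix depends on $r$. Hence we can compute a polynomially bounded number $P$ such that, whenever $\Phi(r)$ holds, $F$ has a solution with
$$|\mu|\le2^P(1+|r|).$$

*Step 2: no constants, and small solutions.* Let $t=(r,o,\kappa_0,\dots,\kappa_P)$. Let $F^o$ result from $F$ by multiplying every constant term by $o$. With two new unknowns $\xi,\xi'$, put
$$G:=F^o\ \vee\ (o=2\xi+3\xi')\ \vee\ (\kappa_0+\xi=|r|)\ \vee\bigvee_{j<P}(\kappa_{j+1}+o+\xi=2\kappa_j).$$
All atoms of $G$ are homogeneous. Call $t$ *proper* if $o=1$, $\kappa_0>|r|$ and $\kappa_{j+1}\ge2\kappa_j$ for all $j<P$.

If $t$ is not proper, then one of the added disjuncts can be satisfied, with $\mu=0$ and $\xi+\xi'\le2|t|$. If $t$ is proper, then none of them can. In this case $G$ is satisfiable iff $\Phi(r)$ holds, and we may then take $\xi=\xi'=0$ and $|\mu|\le\kappa_P\le|t|$.

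Thus $G$ is unsatisfiable exactly for the proper $t$ with $\neg\Phi(r)$. For every other $t$, it has a solution whose entries sum to at most $2|t|$.

*Step 3: no nesting.* Regard $G$ as a binary tree and give each node $H$ a new unknown $\eta_H$. We impose $\eta_G=0$ and the following constraints:

- for an atom $H$ of the form $\ell=0$, the equations $\ell=\delta_H-\delta'_H$ and $\eta_H=\delta_H+\delta'_H$, with new unknowns $\delta_H,\delta'_H$;
- for $H=H_1\wedge H_2$, the equation $\eta_H=\eta_{H_1}+\eta_{H_2}$;
- for $H=H_1\vee H_2$, the condition $0\in\{\eta_H-\eta_{H_1},\ \eta_H-\eta_{H_2}\}$.

By induction, $\eta_H=0$ implies that $H$ is true. Conversely, a solution of $G$ extends to a solution of these constraints: take $\min(\delta_H,\delta_H')=0$ at the atoms and $\eta_H=\min(\eta_{H_1},\eta_{H_2})$ at the disjunctions. Each new value is then at most the sum of the absolute values of the forms $\ell$ over all atoms.

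So we can compute a polynomially bounded $C\ge1$ such that the constraints, if solvable for $t$, have a solution whose entries sum to at most $C|t|$. Each constraint can be written as $f(t)\in\{g(\lambda),g'(\lambda)\}$ with homogeneous integer forms, where $g=g'$ for an equation.

*Step 4: positive coefficients.* Add one more unknown, let $\lambda$ be the vector of all unknowns, and add the constraint $C|t|=|\lambda|$. By Step 3, this does not change the set of solvable inputs. Let $C'$ exceed the absolute values of all coefficients. In every other constraint, add $C'C|t|$ to $f$, and add $C'|\lambda|$ to both $g$ and $g'$. The solutions stay the same, and all coefficients are now positive and polynomially bounded. □

To control the ambiguity of words, we use high powers of variables. Call a substitution *plain* if it maps every variable of the pattern into $\mathtt a^*\cup\mathtt b^*$.

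**Lemma 14** *Let $y^K$ be a factor of $\alpha$ for every $y\in\mathrm{var}(\alpha)$. If $\sigma(\alpha)$ has fewer than $2K$ runs, then $\sigma$ is plain.*

PROOF. If $\sigma(y)$ contains both letters, then $\sigma(y)^K$ contains $(\mathtt{ab})^K$ or $(\mathtt{ba})^K$ as a scattered subword. □

The next lemma is the core of the proof.

**Lemma 15** *From a choice system $S$ one can compute in polynomial time a succinct pattern $\alpha_S$ such that $L(\alpha_S)$ has a telltale iff $S$ has an unsolvable input. Moreover, every telltale contains a word of length at least $|t|$ for some unsolvable input $t$.*

PROOF. Let $S$ be as in Definition 12, let $D$ be its largest coefficient, and put $f_0:=2Df_1$. We use the following variables:

- $x$, the only variable that may lack a witness;
- $p_1,\dots,p_d$ for the inputs, and $y_1,\dots,y_h$ for the unknowns;
- $q_1,q'_1,\dots,q_n,q'_n$ for the alternatives in the constraints;
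- $s_0,\dots,s_n$ for padding, and a separator $z$;
- a twin $\hat v$ for every $v\in V$, where $V$ consists of all the preceding variables except $x$.

Let $K$ be an even number, to be fixed below, and put $Q:=2K$ and $k_i:=K+2i$. For forms $f(t)=\sum_jc_jt_j$ and $g(\lambda)=\sum_jc'_j\lambda_j$, write
$$\langle f\rangle:=p_1^{Qc_1}\cdots p_d^{Qc_d},\qquad\langle g\rangle:=y_1^{Qc'_1}\cdots y_h^{Qc'_h}.$$
The pattern is
$$\alpha_S:=\gamma_0\ z^{Q+1}\,\gamma_1\ z^Q\,\gamma_2\ z^Q\,\gamma_3\cdots z^Q\,\gamma_N,$$
where
$$\gamma_0:=\langle f_0\rangle\ \prod_{i=1}^n\Big(x^{k_i}\,\langle f_i\rangle\,x^{k_i}\,\langle f_0\rangle\Big).$$
The *cells* $\gamma_1,\dots,\gamma_N$ form three groups, in this order:

(A) the cell $s_0^Q$, followed, for $i=1,\dots,n$, by the three cells
$$q_i^{k_i}\langle g_i\rangle q_i^{k_i},\qquad(q'_i)^{k_i}\langle g'_i\rangle(q'_i)^{k_i},\qquad s_i^Q;$$

(B) the cells $y_1^Q,\dots,y_h^Q,p_1^Q,\dots,p_d^Q$;

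(C) one cell $\hat v^{\,c(v)}$ for each $v\in V$, with the cell of $\hat z$ last. Here $c(v)$ is the number of occurrences of $v$ to the right of $\gamma_0$. In particular, $c(z)=NQ+1$.

We call the powers of single variables in this description *blocks*. Their number $B$ does not depend on $K$, and we set $K:=2B$. The pattern can be computed in polynomial time. Since $B>n$, it has the following properties:

- The blocks of $x$, $q_i$ and $q'_i$ have exponents strictly between $K$ and $2K$. All other exponents are at least $2K$.
- Only two blocks have an odd exponent, namely $z^{Q+1}$ and the last block.

By Lemma 6, $\alpha_S$ is succinct. If $\sigma$ is plain, then $\sigma(\alpha_S)$ has at most $B$ runs. By Lemma 14, every $\tau$ generating the same word is then plain as well, so each run is a concatenation of $\tau$-images of whole blocks. We use this in the first two claims.

*Claim 1.* Every variable other than $x$ has a witness.

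*Proof of Claim 1:* Let $v\notin\{x,z\}$ be a variable of $\alpha_S$. Let $\sigma$ map $v$ to $\mathtt a$, map $z$ to $\mathtt b$, and erase all other variables. Suppose that $\tau(\alpha_S)=\sigma(\alpha_S)=w$.

The first run of $\mathtt b$ in $w$ has odd length. It is followed by $\mathtt a$, because $v$ occurs in a cell. So this run contains the non-empty $\tau$-image of a block with an odd exponent, and that block is not the last one. Hence $\tau(z)\in\mathtt b^+$. Since $|w|_{\mathtt b}=|\alpha_S|_z$, we get $\tau(z)=\mathtt b$, and no other image contains $\mathtt b$.

Consequently, $\tau(\gamma_j)=\sigma(\gamma_j)$ for $0\le j\le N$. The cells consisting of one block show that $\tau$ and $\sigma$ agree on all variables except possibly $x$ and the $q_i,q'_i$. The remaining $\gamma_j$ then show that they agree on these, too. So $w$ is a witness for both $v$ and $z$. □ *Claim 1.*

*Claim 2.* If $S$ has an unsolvable input $t$, then $x$ has a witness.

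*Proof of Claim 2:* Map $x$ to $\mathtt a$, map each $p_j$ to $\mathtt b^{t_j}$, and erase all other variables. This generates
$$w=\mathtt b^{Qf_0(t)}\prod_{i=1}^n\Big(\mathtt a^{k_i}\,\mathtt b^{Qf_i(t)}\,\mathtt a^{k_i}\,\mathtt b^{Qf_0(t)}\Big)\ \mathtt b^{Q|t|}.$$
The input $0$ is solvable, so $t\ne0$ and all $f_i(t)$ are positive. Thus the runs of $\mathtt a$ in $w$ are exactly the displayed ones, two of each length $k_i$.

Let $\tau(\alpha_S)=w$. All exponents exceed $K$, and all runs of $\mathtt a$ are shorter than $2K$. Hence each of these runs contains exactly one non-empty image of a block, and the variable of that block is mapped to the single letter $\mathtt a$. For a run of length $k_i$, this variable is $x$, $q_i$ or $q'_i$.

Assume that $\tau(x)\ne\mathtt a$. Then, for every $i$, one of $q_i,q'_i$ is mapped to $\mathtt a$, and its two blocks yield the two runs of length $k_i$. The factor $\mathtt b^{Qf_i(t)}$ between these runs is therefore $\tau(\langle g_i\rangle)$ or $\tau(\langle g'_i\rangle)$. With $\lambda_j:=|\tau(y_j)|$, we obtain $f_i(t)\in\{g_i(\lambda),g'_i(\lambda)\}$ for every $i$. This contradicts the choice of $t$.

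So $\tau(x)=\mathtt a$. As $|w|_{\mathtt a}=|\alpha_S|_x$, the letter $\mathtt a$ is private to $x$. □ *Claim 2.*

*Claim 3.* Let some letter be private to $x$ under $\sigma$, and let $t:=(|\sigma(p_1)|,\dots,|\sigma(p_d)|)$ be solvable. Then $\sigma(\alpha_S)$ is not a witness for $x$.

*Proof of Claim 3:* By symmetry, let $\mathtt a$ be the private letter. Then $\sigma$ maps all variables other than $x$ into $\mathtt b^*$. Let $\lambda$ be a solution for $t$. The first constraint gives $|\lambda|\le f_1(t)$, and hence
$$|\lambda|,\ g_i(\lambda),\ g'_i(\lambda)\ \le\ Df_1(t)=f_0(t)/2\qquad(1\le i\le n).\tag{1}$$

We construct a substitution $\tau$ that generates $\sigma(\alpha_S)$ and erases $x$. It also erases $z$ and all $p_j$, and it maps $y_j$ to $\mathtt b^{\lambda_j}$. For each $i$, select one of $q_i,q'_i$ whose form has the value $f_i(t)$ at $\lambda$. Map it to $\sigma(x)$ and erase the other one. The cell of the $i$-th selected variable then has the image $\sigma(x^{k_i}\langle f_i\rangle x^{k_i})$.

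The $n$ selected cells divide the other cells of groups (A) and (B) into $n+1$ stretches, numbered $0,\dots,n$. Stretch $i$ contains the cell $s_i^Q$. For $i<n$, it additionally contains at most two unselected cells. For $i=n$, it additionally contains at most one unselected cell and group (B), whose image is $\mathtt b^{Q|\lambda|}$. By (1), the additional cells of stretch $i$ together yield $\mathtt b^{Qm_i}$ for some integer $m_i\le f_0(t)$. Put
$$\tau(s_i):=\mathtt b^{f_0(t)-m_i}.$$
Every stretch now has the image $\sigma(\langle f_0\rangle)$. So groups (A) and (B) together yield $\sigma(\gamma_0)$.

Finally, put $\tau(\hat v):=\sigma(v)\sigma(\hat v)$ for $v\in V$. Group (C) then yields the power of $\mathtt b$ with exponent $\sum_{v\in V}c(v)(|\sigma(v)|+|\sigma(\hat v)|)$. This is the $\sigma$-image of everything to the right of $\gamma_0$. Hence $\tau(\alpha_S)=\sigma(\alpha_S)$ and $\tau(x)=e$. □ *Claim 3.*

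If $S$ has an unsolvable input, then Claims 1 and 2 and Lemma 8 provide a telltale. Conversely, every telltale contains a witness $\sigma(\alpha_S)$ for $x$. By Claim 3, the input $t=(|\sigma(p_1)|,\dots,|\sigma(p_d)|)$ is unsolvable, and clearly $|\sigma(\alpha_S)|\ge|t|$. □

**Example 16** *Let $S$ consist of the single constraint $t\in\{2\lambda,3\lambda\}$. Omitting unnecessary indices, we have $\gamma_0=p^{6Q}x^kp^Qx^kp^{6Q}$, and the cells of groups (A) and (B) are*
$$s_0^Q,\quad q^ky^{2Q}q^k,\quad(q')^ky^{3Q}(q')^k,\quad s_1^Q,\quad y^Q,\quad p^Q.$$
*The word $\mathtt b^{6Qt}\mathtt a^k\mathtt b^{Qt}\mathtt a^k\mathtt b^{7Qt}$ is a witness for $x$ iff $t$ is coprime to $6$. For $t=2$, for instance, it is also generated by $q\mapsto\mathtt a$, $y\mapsto\mathtt b$, $s_0\mapsto\mathtt b^{12}$, $s_1\mapsto\mathtt b^8$, $\hat p\mapsto\mathtt b^2$, with all other variables erased.*

We can now complete the argument.

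PROOF OF THEOREM 10. Lemmas 13 and 15 reduce the problem of Fact 3 to the existence of a telltale. Together with Lemma 11, this proves statements 1 and 2.

For statement 3, we use the standard encoding of multiplication by a number with few bits (cf. [7]). For $n\ge2$, let $\Phi_n(r)$ say that $r=0$, or that there are $\mu$, $d_0,\dots,d_{n+1}$ and $m_0,\dots,m_{n+1}$ with
$$d_0=m_0=0,\qquad m_{n+1}<r<m_{n+1}+d_{n+1},$$
and, for all $j\le n$,
$$(d_{j+1}=2d_j\ \wedge\ m_{j+1}=2m_j)\ \vee\ (d_{j+1}=2d_j+1\ \wedge\ m_{j+1}=2m_j+\mu).$$
The recursion allows $d_{n+1}$ to be any number below $2^{n+1}$, and it forces $m_{n+1}=d_{n+1}\mu$. So $\Phi_n(r)$ is false iff $r$ is a positive common multiple of $1,\dots,2^{n+1}-1$. Since $\mathrm{lcm}(1,\dots,k)\ge2^k$ for $k\ge7$ (Nair [12]), every such $r$ is at least $2^{2^n}$.

Lemmas 13 and 15 turn $\Phi_n$ into a succinct pattern $\alpha_n$ of length at most $n^c$, for a constant $c$. Its language has a telltale, and every telltale contains a word of length at least $2^{2^n}$. In particular, the $\alpha_n$ generate infinitely many languages, so their lengths are unbounded. The statement follows with $\varepsilon=1/c$. □

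Thus, for each $\alpha_n$, some pattern generates a strictly smaller language that agrees with $L(\alpha_n)$ on *all* words shorter than $2^{2^n}$. Nevertheless, a finite set of examples excludes all passe-partouts at once.

## 4 Telltales for Non-Cross Patterns and for Patterns of Bounded Frequency

The patterns of Lemma 15 interleave their variables, and these variables occur very often. The pattern $\alpha_{\mathtt{ab}}$ has neither feature. We now show that forbidding either of them leads to a much simpler answer.

A pattern is *non-cross* if it has the form $x_1^{r_1}\cdots x_n^{r_n}$. By [13], the language of such a pattern always has a telltale in respect of the non-cross languages. We determine when it has one in respect of the full class. If some $r_i$ equals $1$, then the language is $\Sigma^*$, with telltale $\{\mathtt a\}$. So let all $r_i$ be at least $2$, and put $r_0:=r_{n+1}:=0$.

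For $I\subseteq\{1,\dots,n\}$, let $M(I)$ be the additive submonoid of $\mathbb N$ generated by the $r_j$ with $j\in I$. For $1\le i\le n$, we define:

- $i^-$ as the least index in $\{0,\dots,i-1\}$ with $M(\{1,\dots,i^-\})=M(\{1,\dots,i-1\})$;
- $i^+$ as the greatest index in $\{i+1,\dots,n+1\}$ with $M(\{i^+,\dots,n\})=M(\{i+1,\dots,n\})$;
- $J_i:=\{j\mid i^-<j<i^+,\ j\ne i\}$.

**Theorem 17** *Let $\alpha=x_1^{r_1}\cdots x_n^{r_n}$ with $r_1,\dots,r_n\ge2$. Then $L(\alpha)$ has a telltale iff $r_i\notin M(J_i)$ for every $i$. In this case, the words $\mathtt b^{r_{i^-}}\mathtt a^{r_i}\mathtt b^{r_{i^+}}$, $1\le i\le n$, form a telltale.*

PROOF. By Lemma 6, $\alpha$ is succinct, so Lemma 8 applies. Fix $i$.

*Case (i)* $r_i=\sum_{j\in J_i}c_jr_j$ with $c_j\in\mathbb N$.

Let a letter, say $\mathtt a$, be private to $x_i$ under $\sigma$. Then $\sigma(\alpha)=\mathtt b^l\,\sigma(x_i)^{r_i}\,\mathtt b^{l'}$ with $l\in M(\{1,\dots,i^-\})$ and $l'\in M(\{i^+,\dots,n\})$. We can produce $\mathtt b^l$ from $x_1,\dots,x_{i^-}$ and $\mathtt b^{l'}$ from $x_{i^+},\dots,x_n$. We can produce the middle part by erasing $x_i$ and mapping $x_j$ to $\sigma(x_i)^{c_j}$ for $j\in J_i$. Hence $x_i$ has no witness.

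*Case (ii)* $r_i\notin M(J_i)$.

Let $\tau(\alpha)=\mathtt b^{r_{i^-}}\mathtt a^{r_i}\mathtt b^{r_{i^+}}$. By Lemma 14 with $K=2$, $\tau$ is plain. Let $j$ be the first index with $\tau(x_j)\in\mathtt a^+$, so that $r_{i^-}\in M(\{1,\dots,j-1\})$. If $i^->0$, then the minimality of $i^-$ gives $r_{i^-}\notin M(\{1,\dots,i^--1\})$. Thus $j>i^-$ in any case. Symmetrically, the last index whose variable produces $\mathtt a$ is smaller than $i^+$. Therefore
$$r_i=\sum_{i^-<j<i^+}|\tau(x_j)|_{\mathtt a}\;r_j.$$
Since $r_i\notin M(J_i)$, the term for $j=i$ is non-zero. It then accounts for the whole sum, and $\mathtt a$ is private to $x_i$. So the word is a witness for $x_i$. □

This criterion can be checked in time polynomial in $|\alpha|$. For $\alpha_{\mathtt{ab}}$, we have $J_3=\{2\}$ and $r_3=r_2$, which recovers the negative result of [13]. In contrast, the language of $x_1^2x_2^4x_3^2$ has the telltale $\{\mathtt{aabb},\mathtt{bbaaaabb},\mathtt{bbaa}\}$.

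We turn to patterns of arbitrary shape in which each variable occurs only a bounded number of times.

**Theorem 18** *Let $m\ge1$. Among the languages of patterns in which each variable occurs at most $m$ times, only finitely many have a telltale.*

PROOF. Let $\alpha$ be such a pattern, and let $L(\alpha)$ have a telltale. By Lemma 6, we may assume that $\alpha$ is succinct. It suffices to bound $|\mathrm{var}(\alpha)|$ in terms of $m$.

For a variable $x$ with $k$ occurrences, write $\alpha=\alpha_0\,x\,\alpha_1\cdots x\,\alpha_k$. The *gap vector* of a variable $y\ne x$ relative to $x$ is $(|\alpha_0|_y,\dots,|\alpha_k|_y)$. (Such vectors, taken relative to terminal symbols, are used in [11].) The *type* of $x$ consists of $k$ and the set of all gap vectors relative to $x$. The number of possible types is bounded in terms of $m$.

Suppose that $x$ has the same type as some $x'\ne x$. Let $w=\sigma(\alpha)$ be a witness for $x$, with private letter $\mathtt a$, say. We define a substitution $\tau$ with $\tau(x'):=\sigma(x)$. For each vector in the type, choose one variable that has this gap vector relative to $x'$. Map it to $\mathtt b^l$, where $l$ is the sum of the lengths $|\sigma(y)|$ over all $y$ that have this gap vector relative to $x$. Erase all remaining variables.

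Then $\tau(\alpha)=w$, and $\mathtt a$ is private to $x'$ under $\tau$. Since $w$ is a witness for $x$, the letter $\mathtt b$ must be private to $x$ under $\tau$. It follows that $|w|=2k\le2m$.

There are fewer than $2^{2m+1}$ words of length at most $2m$, and each is a witness for at most two variables. So fewer than $2^{2m+2}$ variables share their type with another variable. The number of the other variables is at most the number of types. □

In particular, consider the terminal-free languages in Mitchell's class of quasi-regular patterns, in which every variable occurs exactly $m\ge2$ times. They form an infinite class that is learnable [10]. Yet, by Theorem 18 and Proposition 9, all but finitely many of them can spoil some other learnable class.

## 5 Conclusion

We have shown that the terminal-free patterns sharing the defect of $\alpha_{\mathtt{ab}}$ form a decidable set, and that this set is coNEXP-complete. For the remaining patterns, the worst-case length of a shortest telltale is $2^{2^{|\alpha|^{\Theta(1)}}}$. Non-cross patterns admit an efficient criterion, and their telltales, if any, can be chosen short. Under a bound on the frequency of variables, only finitely many languages have a telltale.

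We have not determined the exact exponent in the doubly exponential bound, nor the largest number of variables that is possible in Theorem 18. Moreover, Lemma 8 rests on Fact 1 and so does not apply to targets with terminal symbols. For those patterns our lower bounds remain valid, but our arguments do not show that the existence of a telltale is decidable.
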